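\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{The Largest Ellipsoid in the Stability Region\\ and the Volume of Stable Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In controller design the non-convex region of stable real polynomials of order $n$ is often replaced by a pyramid, an ellipsoid or another convex subset. We study how large such subsets can be, measuring volume in the coefficient space of monic Schur polynomials. Every stable convex set is shown to lie in a pyramid of explicit volume, and this volume is best possible. For every $n$ we then find the stable ellipsoid of maximal volume. It is unique and has a closed form in terms of Legendre polynomials. For large $n$ no convex subset fills more than the fraction $0.931^n$ of the region, while an explicit one fills at least $0.707^n$. The largest stable pyramid fills between $0.342^n$ and $0.466^n$.
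\end{abstract}

\section{Introduction}

Let
\[
a(s)=a_1+a_2s+\dots+a_ns^{n-1}+s^n
\]
be a real polynomial, and let $\mathcal H^n\subset\mathbb R^n$ be the set of coefficient vectors for which all roots have negative real part. For $n\ge3$ this set is not convex. For instance, $s^3+s^2+2s+1$ and $s^3+5s^2+4s+17$ are stable, but their midpoint is $(s+3)(s^2+3)$.

Since $\mathcal H^n$ is unbounded, volumes are compared after a normalization. Define
\[
\mathcal A^n=\{f(z)=1+f_1z+\dots+f_nz^n:\ (f_1,\dots,f_n)\in\mathbb R^n\},
\]
\[
\mathcal S^n=\{f\in\mathcal A^n:\ f(z)\ne0 \mbox{ for } |z|\le1\}.
\]
Thus $f\in\mathcal S^n$ means that the monic polynomial $z^nf(1/z)$ is Schur stable. The map
\begin{equation}\label{cayley}
a\longmapsto \frac{(1+z)^n}{a(1)}\,a\Big(\frac{1-z}{1+z}\Big)
\end{equation}
is a projective bijection of $\mathcal H^n$ onto $\mathcal S^n$, so the convex subsets of the two regions correspond to each other. Volumes and ellipsoids will always refer to the coordinates $f_1,\dots,f_n$. Up to an affine map, this is the same as scaling Hurwitz polynomials so that their coefficients add up to one. A convex set with non-empty interior is called \emph{stable} if its interior lies in $\mathcal S^n$. By a \emph{pyramid} we mean an $n$-dimensional simplex.

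Many stable convex sets have been constructed. They include pyramids \cite{DEB}, polytopes of reflection vectors \cite{Nurges}, Routh cones \cite{NBA}, ellipsoids obtained from a sufficient linear matrix inequality \cite{HPAS}, and sets defined by strict positive realness \cite{HSK,AH}. The convex hull of $\mathcal S^n$ and the volume of $\mathcal S^n$ are known \cite{FM,Fam}. The problem of a convex inner approximation of maximal volume was raised in \cite[Section 5.1]{HL}. We know of no earlier result which bounds the volume of all stable convex sets, or which identifies the largest stable ellipsoid for any $n\ge3$.

Our purpose is to supply such results. In Section 2 a pyramid is placed \emph{around} an arbitrary stable convex set, with a sharp bound for its volume (Theorem \ref{t1}). In Section 3 this bound is used to find the largest stable ellipsoid for every $n$ (Theorem \ref{t2}). Section 4 concerns large $n$ (Theorems \ref{t3} and \ref{t4}). If $\mathcal K$ has the largest volume in its class, then $(\vol\mathcal K/\vol\mathcal S^n)^{1/n}$ behaves as follows:
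\[
\begin{array}{ll}
\mbox{stable ellipsoids:}& (1+o(1))\sqrt{2/n},\\[2pt]
\mbox{stable pyramids:}& \mbox{between } 1/\sqrt{\pi e}-o(1) \mbox{ and } \sqrt{e/(4\pi)}+o(1),\\[2pt]
\mbox{all stable convex sets:}& \mbox{between } 1/\sqrt2-o(1) \mbox{ and } \sqrt{e/\pi}+o(1).
\end{array}
\]
Hence every convex inner approximation loses an exponential factor. Pyramids lose a further exponential factor, and ellipsoids lose a superexponential one. The exact constants in the last two lines are not determined here.

\section{Pyramids around convex subsets of $\mathcal S^n$}

For a real Laurent polynomial $u$ write $\tilde u(z)=u(1/z)$. If $u=\tilde u$, we regard $u$ as a polynomial in
\[
x=z+z^{-1}.
\]
For $j\ge1$ the polynomial $z^j+z^{-j}$ is monic of degree $j$ in $x$. On the unit circle $\tilde u=\bar u$, and $x$ runs over $[-2,2]$. Let $\mathcal M^r$ be the space of monic real polynomials of degree $r$ in $x$, with the volume given by their coefficients.

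For real numbers $k_1,\dots,k_r$ (the reflection coefficients) put
\[
q_0=1,\qquad q_j=q_{j-1}+k_jz^j\tilde q_{j-1},\qquad [k_1,\dots,k_r]=q_r .
\]
By the Schur--Cohn criterion, $k\mapsto[k_1,\dots,k_n]$ is a bijection of $(-1,1)^n$ onto $\mathcal S^n$. Its Jacobian is \cite{Fam}
\begin{equation}\label{jac}
\prod_{j=1}^n(1+k_j)^{\lfloor j/2\rfloor}(1-k_j)^{\lceil j/2\rceil-1}.
\end{equation}
For $g=[k_1,\dots,k_n]\in\mathcal S^n$ define
\[
B_gf=f\tilde g+\tilde fg,\qquad
J(g)=\prod_{j=1}^n(1+k_j)^{\lfloor j/2\rfloor+1}(1-k_j)^{\lceil j/2\rceil}.
\]
The first three lemmas are versions of classical facts. We prove them in the form in which they are used.

\begin{lemma}\label{l1}
Let $g\in\mathcal S^n$.

(a) The linear map $B_g$, from polynomials of degree at most $n$ in $z$ to polynomials of degree at most $n$ in $x$, has determinant $2J(g)$ in the monomial bases.

(b) If $f\in\mathcal A^n$ and $B_gf>0$ on $[-2,2]$, then $f\in\mathcal S^n$.
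\end{lemma}

\begin{proof}
(a) We use induction, starting from $B_11=2$ for $n=0$. With $g'=[k_1,\dots,k_{n-1}]$, expansion of both sides gives
\begin{equation}\label{step}
B_gf=B_{g'}(f+k_nz^n\tilde f).
\end{equation}
The involution $f\mapsto z^n\tilde f$ has the eigenvalues $1$ and $-1$ with multiplicities $\lfloor n/2\rfloor+1$ and $\lceil n/2\rceil$. This produces the last factor of $J(g)$. The map $B_{g'}$ has determinant $2J(g')$ on polynomials of degree at most $n-1$, and it sends $z^n$ to a monic polynomial of degree $n$. The formula follows.

(b) The function $f/g$ is holomorphic on the closed unit disc, and $\re(f/g)=B_gf/(2|g|^2)>0$ on the circle. By the minimum principle $\re(f/g)>0$ on the whole disc.
\end{proof}

The $j$th factor of $J$ is largest when $k_j$ equals
\[
\beta_j=\begin{cases}1/(j+1),& j \mbox{ even},\\ 0,& j\mbox{ odd}.\end{cases}
\]
We set $m=[\beta_1,\dots,\beta_{n-1}]=[\beta_1,\dots,\beta_{n-1},0]\in\mathcal S^n$ and
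\[
J_n=J(m)=\prod_{i=1}^{\lfloor (n-1)/2\rfloor}\frac{(2i+2)^{i+1}(2i)^i}{(2i+1)^{2i+1}}.
\]
The main tool of the paper is the map
\begin{equation}\label{T}
Tf=z^{-n}fm+z^n\tilde f\tilde m .
\end{equation}

\begin{lemma}\label{l2}
The map $T$ is an affine bijection of $\mathcal A^n$ onto $\mathcal M^n$ which multiplies volumes by $2J_n$. If $f\in\mathcal S^n$, then $Tf$ has $n$ distinct roots in $(-2,2)$.
\end{lemma}

\begin{proof}
We have $Tf=B_m(z^n\tilde f)$. So, as a linear map on polynomials of degree at most $n$, $T$ has determinant $\pm2J_n$. Since $\deg m\le n-1$, the coefficient of $x^n$ in $Tf$ is $f(0)$. This proves the first statement.

If $f\in\mathcal S^n$, then $fm$ has a holomorphic logarithm on the closed unit disc which is real on $[-1,1]$. Let $\varphi(\theta)$ be its imaginary part at $z=e^{\mathrm i\theta}$. Then $\varphi(0)=\varphi(\pi)=0$ and
\[
Tf(2\cos\theta)=2\,|(fm)(e^{\mathrm i\theta})|\cos(n\theta-\varphi(\theta)).
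\]
As $\theta$ goes from $0$ to $\pi$, the argument of the cosine goes from $0$ to $n\pi$. It therefore passes through $n$ odd multiples of $\pi/2$.
\end{proof}

Given nodes $X=(x_0,\dots,x_r)$ with $2=x_0>x_1>\dots>x_r=-2$, put
\[
\Omega(x)=\prod_{j=0}^r(x-x_j),\qquad \Delta(X)=\prod_{i<j}(x_i-x_j),
\]
\[
\Sigma(X)=\{F\in\mathcal M^r:\ (-1)^jF(x_j)\ge0,\ j=0,\dots,r\}.
\]
The inclusion in the next lemma is the common interlacing property of \cite{Fell,Dedieu}.

\begin{lemma}\label{l3}
The set $\Sigma(X)$ is a pyramid of volume $\Delta(X)/r!$, with barycentric coordinates $F(x_j)/\Omega'(x_j)$. If $\mathcal C\subset\mathcal M^r$ is a non-empty open convex set whose members all have $r$ distinct roots in $(-2,2)$, then $\mathcal C\subset\Sigma(X)$ for some $X$.
\end{lemma}

\begin{proof}
By Lagrange interpolation,
\[
F=\sum_{j=0}^r\frac{F(x_j)}{\Omega'(x_j)}\,\frac{\Omega(x)}{x-x_j}.
\]
For monic $F$ the coefficients in this sum add up to $1$, and $\Omega'(x_j)$ has the sign $(-1)^j$. So $\Sigma(X)$ is the pyramid with vertices $\Omega(x)/(x-x_j)$. The coefficient matrix of the vertices, multiplied by the Vandermonde matrix of $X$, is diagonal with entries $\Omega'(x_j)$. Since $\prod_j|\Omega'(x_j)|=\Delta(X)^2$, the volume is $\Delta(X)/r!$.

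Let $\lambda_1(F)>\dots>\lambda_r(F)$ be the roots of $F\in\mathcal C$. They are continuous and non-constant on $\mathcal C$, so each $\Lambda_j=\lambda_j(\mathcal C)$ is an interval of positive length. Suppose that $\lambda_j(F)=\lambda_{j+1}(G)=t$ for some $F,G\in\mathcal C$. Then $F'(t)$ and $G'(t)$ have opposite signs, and a convex combination of $F$ and $G$ has a double root at $t$. This is impossible. Hence $\Lambda_j$ lies to the right of $\Lambda_{j+1}$, and we may take $x_j=\inf\Lambda_j$ for $1\le j\le r-1$.
\end{proof}

Let $P_n$ be the Legendre polynomial, and let $L_n(x)$ be the monic multiple of $P_n(x/2)$. Denote by
\[
\Xi=(\xi_0,\dots,\xi_n),\qquad 2=\xi_0>\dots>\xi_n=-2,
\]
the roots of $(x^2-4)L_n'(x)$. By a theorem of Stieltjes and Schur (\cite{Schur}, see also \cite[Section 6.7]{Szego}), among all systems of $n+1$ nodes $\Delta(X)$ is maximal only at $X=\Xi$. The maximum $D_n$ is given by
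\begin{equation}\label{Dn}
D_n^2=\prod_{j=1}^n\frac{4^j(j+1)^{j+1}(j-1)^{j-1}}{(2j-1)^{2j-1}}\qquad(0^0=1).
\end{equation}
We set
\[
W_n=\frac{D_n}{2J_n\,n!}.
\]

\begin{theorem}\label{t1}
Every stable convex set is contained in one of the pyramids $T^{-1}\Sigma(X)$. Each of these has volume at most $W_n$, with equality only for $X=\Xi$. Moreover, there is a stable convex set which is contained in no pyramid of volume less than $W_n$.
\end{theorem}

\begin{proof}
By Lemma \ref{l2}, the image under $T$ of the interior of a stable convex set satisfies the hypothesis of Lemma \ref{l3}. A convex set with non-empty interior lies in the closure of its interior, so the whole set lies in some $T^{-1}\Sigma(X)$. This pyramid has volume $\Delta(X)/(2J_n\,n!)$, and the Stieltjes--Schur theorem applies. The last statement is obtained at the end of the proof of Theorem \ref{t2}.
\end{proof}

\section{Ellipsoids in $\mathcal S^n$}

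With $T$ as in (\ref{T}), consider the ellipsoid
\begin{equation}\label{E}
\mathcal E_n=\Big\{f\in\mathcal A^n:\ \sum_{j=0}^n\Big(\frac{Tf(\xi_j)}{L_n(\xi_j)}-1\Big)^2\le\frac{n+1}{n}\Big\}
\end{equation}
and the two stable polynomials
\[
c=[\beta_{2n-1},\beta_{2n-2},\dots,\beta_n],\qquad
g=[-\beta_{2n-1},-\beta_{2n-2},\dots,-\beta_n].
\]
Let $z_j$ be the point of the closed upper unit semicircle with $z_j+z_j^{-1}=\xi_j$. Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$.

\begin{theorem}\label{t2}
For every $n\ge1$ the ellipsoid $\mathcal E_n$ is stable, and every other stable ellipsoid has strictly smaller volume. Its center is $c$, and
\[
\vol\mathcal E_n=\frac{\omega_nD_n}{2J_n\,n^{n/2}(n+1)^{(n+1)/2}} .
\]
It meets the boundary of $\mathcal S^n$ in exactly $n+1$ points $p^0,\dots,p^n$. The zeros of $p^j$ on the unit circle are $z_j^{\pm1}$.
\end{theorem}

\begin{proof}
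We will show that $\mathcal E_n$ is the largest ellipsoid in the largest pyramid of Theorem \ref{t1}, and then that $\re(f/g)\ge0$ on the unit circle for all $f\in\mathcal E_n$.

\medskip\noindent\emph{Maximality.} Every convex body contains a unique ellipsoid of maximal volume (see \cite{Ball}). For a regular pyramid it is, by symmetry, the inscribed ball. Hence for any pyramid, with barycentric coordinates $y_0,\dots,y_n$, it is
\begin{equation}\label{john}
\sum_{j=0}^n\Big(y_j-\frac1{n+1}\Big)^2\le\frac1{n(n+1)},
\end{equation}
and it fills the fraction
\[
\rho_n=\frac{n!\,\omega_n}{n^{n/2}(n+1)^{(n+1)/2}}
\]
of the pyramid. It touches the facet $y_j=0$ only at the centroid of that facet.

For the nodes $\Xi$ we have $\Omega=(x^2-4)L_n'/n$, and Legendre's differential equation reads
\begin{equation}\label{ode}
\Omega'=(n+1)L_n .
\end{equation}
So the barycentric coordinates of $T^{-1}\Sigma(\Xi)$ are
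\[
y_j(f)=\frac{Tf(\xi_j)}{(n+1)L_n(\xi_j)},
\]
and (\ref{john}) becomes (\ref{E}). In particular $\vol\mathcal E_n=\rho_nW_n$, which is the stated value. Any stable ellipsoid lies in some $T^{-1}\Sigma(X)$, so its volume is at most $\rho_nW_n$. Equality forces $X=\Xi$, and then the ellipsoid is $\mathcal E_n$.

\medskip\noindent\emph{Legendre polynomials and the numbers $\beta_j$.} Put $h_j=[\beta_1,\dots,\beta_j]$ and $\delta=z^{-1}-z$. Then $\tilde\delta=-\delta$, $\delta^2=x^2-4$ and $2z^{-1}=x+\delta$. We claim that for all $r\ge1$
\begin{equation}\label{leg}
U_r:=2z^{-r}h_{2r-1}=L_r+\frac{\delta}{r}L_r' .
\end{equation}
(This is a case of Szeg\H{o}'s correspondence between orthogonal polynomials on the circle and on an interval \cite[Section 11.5]{Szego}.) For $r=1$ both sides are $x+\delta$. Assuming (\ref{leg}) for $r$, we get
\[
U_{r+1}=z^{-1}\Big(U_r+\frac{\tilde U_r}{2r+1}\Big)
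=\frac{(x+\delta)\big((r+1)L_r+\delta L_r'\big)}{2r+1}.
\]
The standard relations $(r+1)P_{r+1}=(r+1)tP_r+(t^2-1)P_r'$ and $P_{r+1}'=(r+1)P_r+tP_r'$, where $t=x/2$, take the form
\[
L_{r+1}=\frac{(r+1)xL_r+(x^2-4)L_r'}{2r+1},\qquad
\frac{L_{r+1}'}{r+1}=\frac{(r+1)L_r+xL_r'}{2r+1}.
\]
They give (\ref{leg}) for $r+1$.

\medskip\noindent\emph{Transfer of reflection coefficients.} For $\varepsilon=\pm1$ let
\[
\Theta_\varepsilon(u,v)=z^{-n}uv+\varepsilon z^n\tilde u\tilde v .
\]
If $i+j=2n$ and $k$ is real, then
\[
\Theta_\varepsilon(u+kz^i\tilde u,\ v)=\Theta_\varepsilon(u,\ v+\varepsilon kz^j\tilde v),
\]
because each side equals $\Theta_\varepsilon(u,v)+k(z^{i-n}\tilde uv+\varepsilon z^{n-i}u\tilde v)$. Start from $\Theta_\varepsilon(h_{2n-1},1)$ and apply this identity for $j=1,\dots,n$, with $u=h_{2n-j-1}$ and $k=\beta_{2n-j}$. Each application moves one reflection coefficient from the first argument to the second. Since $h_{n-1}=m$, the result is
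\[
\Theta_\varepsilon(h_{2n-1},1)=\Theta_\varepsilon\big(m,\,[\varepsilon\beta_{2n-1},\dots,\varepsilon\beta_n]\big).
\]
The left side is $(U_n+\varepsilon\tilde U_n)/2$. By (\ref{leg}), the two choices of $\varepsilon$ give
\begin{equation}\label{key}
Tc=L_n,\qquad z^{-n}mg-z^n\tilde m\tilde g=\frac{\delta}{n}L_n' .
\end{equation}
The first equality shows that $c$ is the center of $\mathcal E_n$.

The right side of the second equality vanishes at each $z_j$. So $z^{-n}mg$ is real there, and since $g(z_j)\neq0$ we have $z_j^{-n}m(z_j)=\mu_j\,\overline{g(z_j)}$ with $\mu_j$ real. Consequently
\begin{equation}\label{prop}
Tf(\xi_j)=\mu_j\,B_gf(\xi_j)\qquad\mbox{for all } f\in\mathcal A^n .
\end{equation}
The reflection coefficients of $c$ and $g$ are opposite. If $c'$ and $g'$ are obtained by dropping the last ones, then $c-\beta_nz^n\tilde c=(1-\beta_n^2)c'$, and (\ref{step}) gives $B_gc=(1-\beta_n^2)B_{g'}c'$. Repeating this step, we find that $B_gc$ is the positive constant
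\[
\kappa=2\prod_{i=n}^{2n-1}(1-\beta_i^2).
\]
Taking $f=c$ in (\ref{prop}) gives $L_n(\xi_j)=\mu_j\kappa$, and therefore
\[
B_gf(\xi_j)=(n+1)\kappa\,y_j(f).
\]
Let $\ell_0,\dots,\ell_n$ be the fundamental Lagrange polynomials of the nodes $\Xi$. As $B_gf$ has degree at most $n$,
\begin{equation}\label{rep}
B_gf(x)=(n+1)\kappa\sum_{j=0}^ny_j(f)\,\ell_j(x).
\end{equation}

\medskip\noindent\emph{Stability.} We need Fej\'er's inequality \cite{Fejer}
\begin{equation}\label{fejer}
\sum_{j=0}^n\ell_j(x)^2\le1\quad(-2\le x\le2),\qquad\mbox{with equality only at the nodes.}
\end{equation}
Its proof is short. For $0<j<n$, (\ref{ode}) gives $\Omega''(\xi_j)=0$, whence $\ell_j'(\xi_j)=0$. So $1-\sum_j\ell_j^2$ has double roots at the inner nodes and roots at $\pm2$. It has degree $2n$ and a negative leading coefficient, so it is a positive multiple of $(4-x^2)L_n'(x)^2$.

Now let $f\in\mathcal E_n$ and $x\in[-2,2]$. Using $\sum y_j=\sum\ell_j=1$, the Cauchy--Schwarz inequality, (\ref{john}) and (\ref{fejer}), we obtain
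\begin{align*}
\sum_jy_j\ell_j
&=\frac1{n+1}+\sum_j\Big(y_j-\frac1{n+1}\Big)\Big(\ell_j-\frac1{n+1}\Big)\\
&\ge\frac1{n+1}-\Big(\frac1{n(n+1)}\Big)^{1/2}\Big(\sum_j\ell_j^2-\frac1{n+1}\Big)^{1/2}\ \ge\ 0 .
\end{align*}
The last inequality is strict unless $x$ is a node. At $x=\xi_j$ the sum equals $y_j(f)$, which vanishes only if $f$ is the centroid $p^j$ of the $j$th facet. By (\ref{rep}) and Lemma \ref{l1}(b), all points of $\mathcal E_n$ other than $p^0,\dots,p^n$ belong to $\mathcal S^n$. Thus $\mathcal E_n$ is stable.

\medskip\noindent\emph{Contact points.} We have
\[
Tp^j=\frac1n\Big(\Omega'(x)-\frac{\Omega(x)}{x-\xi_j}\Big).
\]
This polynomial vanishes at $\xi_j$. For $0<j<n$ the root is multiple, because $\Omega''(\xi_j)=0$; for $j=0,n$ it is $\pm2$. By Lemma \ref{l2}, $p^j\notin\mathcal S^n$. Being a limit of points of $\mathcal S^n$, the polynomial $p^j$ has a zero on the unit circle. There $B_gp^j$ vanishes too, which is possible only at $z_j^{\pm1}$. Theorem \ref{t2} is proved.

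Finally, any pyramid containing the stable set $\mathcal E_n$ has volume at least $\vol\mathcal E_n/\rho_n=W_n$. This completes the proof of Theorem \ref{t1}.
\end{proof}

For $n=3$ we have $m=1+z^2/3$, $L_3=x^3-\frac{12}5x$ and $\Xi=(2,\frac2{\sqrt5},-\frac2{\sqrt5},-2)$. So the largest ellipsoid of Schur stable cubics $z^3+f_1z^2+f_2z+f_3$ is
\[
15f_1^2+10f_1f_3+35f_3^2+25\Big(f_2-\frac15\Big)^2\le12 .
\]
The first volumes are
\[
\begin{array}{c|cccc}
n&2&3&4&5\\ \hline
\vol\mathcal S^n&4&5.333&7.111&7.585\\
W_n&4&5.152&6.596&6.702\\
\vol\mathcal E_n&2.418&1.557&0.873&0.351
\end{array}
\]

\section{Convex sets and polytopes in $\mathcal S^n$}

Put $I_r=\int_{-1}^1(1-t^2)^r\,dt$, so that $I_r\sim\sqrt{\pi/r}$. Integration of (\ref{jac}) gives Fam's formula
\[
V_n:=\vol\mathcal S^n=\prod_{j=1}^nI_{\lceil j/2\rceil-1}.
\]
The $j$th factor here is asymptotic to $\sqrt{2\pi/j}$. The $j$th factor in (\ref{Dn}) is asymptotic to $2ej$, and the factors of $J_n$ tend to $1$. Since $(n!)^{1/n}\sim n/e$,
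\begin{equation}\label{asy}
V_n^{1/n}\sim\sqrt{2\pi e/n},\qquad D_n^{1/n}\sim\sqrt{2n},\qquad J_n^{1/n}\to1 .
\end{equation}
Also $\omega_n^{1/n}\sim\sqrt{2\pi e/n}$, so Theorem \ref{t2} yields
\[
(\vol\mathcal E_n/V_n)^{1/n}\sim\sqrt{2/n}.
\]

Let $C_n$ be the supremum of the volumes of stable convex sets. For a lower bound we use the set
\[
\mathcal R_n=\{f\in\mathcal A^n:\ \re f(z)>0\mbox{ for }|z|=1\},
\]
which is the approximation of \cite{HSK} with central polynomial $z^n$. It is convex, and it lies in $\mathcal S^n$ by Lemma \ref{l1}(b).

\begin{theorem}\label{t3}
For every $n\ge1$,
\[
2^n\prod_{j=1}^nI_{n+1+j}\le\vol\mathcal R_n\le C_n\le W_n .
\]
Consequently,
\[
\frac1{\sqrt2}\le\liminf_{n\to\infty}\Big(\frac{C_n}{V_n}\Big)^{1/n}
\le\limsup_{n\to\infty}\Big(\frac{C_n}{V_n}\Big)^{1/n}\le\sqrt{\frac e\pi}<1 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{t1}, and $W_n^{1/n}\sim e\sqrt{2/n}$ by (\ref{asy}).

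For the lower bound, consider the positive cosine polynomials $F_0+\sum_{j=1}^nF_j\cos j\theta$ with $F_0<1$. They form a cone of volume $\vol\mathcal R_n/(n+1)$. By the Fej\'er--Riesz theorem \cite[Section 1.2]{Szego}, a positive cosine polynomial of degree at most $n$ equals $|Q(e^{\mathrm i\theta})|^2$ for exactly one $Q=tq$ with $t>0$ and $q\in\mathcal S^n$. Here $F_0=t^2\|q\|^2$, where $\|q\|$ is the Euclidean norm of the coefficients.

The differential of $Q\mapsto Q\tilde Q$ is $tB_q$. By Lemma \ref{l1}(a) its determinant in the coordinates $F_j$ is $2^{n+1}t^{n+1}J(q)$, because $x^j=2\cos j\theta+\cdots$ for $j\ge1$. Also $dQ=t^n\,dt\,dq$. Integrating over $0<t<1/\|q\|$ we find
\[
\vol\mathcal R_n=2^n\int_{\mathcal S^n}\frac{J(q)}{\|q\|^{2n+2}}\,dq
=2^n\int_{(-1,1)^n}\frac{w(k)}{\|q\|^{2n+2}}\,dk .
\]
In the last integral $q=[k_1,\dots,k_n]$ and, by (\ref{jac}),
\[
w(k)=\prod_{j=1}^n(1+k_j)^{2\lfloor j/2\rfloor+1}(1-k_j)^{2\lceil j/2\rceil-1}.
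\]
Average the integrand over the $2^n$ sign changes of $k_1,\dots,k_n$. The geometric mean of $w$ is $\prod_j(1-k_j^2)^j$. The arithmetic mean of $\|q\|^2$ is $\prod_j(1+k_j^2)$, since
\[
\|q_j\|^2=(1+k_j^2)\|q_{j-1}\|^2+2k_j\langle q_{j-1},z^j\tilde q_{j-1}\rangle
\]
and $q_{j-1}$ does not depend on $k_j$. Apply the inequality between the two means first to the integrand and then to $\|q\|^2$. It shows that the averaged integrand is at least
\[
\prod_{j=1}^n\frac{(1-k_j^2)^j}{(1+k_j^2)^{n+1}}\ge\prod_{j=1}^n(1-k_j^2)^{n+1+j}.
\]
This proves the lower bound. Its $n$th root is asymptotic to $\sqrt{\pi e/n}$, because $\prod_{j=1}^n(n+1+j)^{1/n}\sim4n/e$. It remains to divide by $V_n^{1/n}$.
\end{proof}

In particular, at least $(\pi/e)^{n/2-o(n)}$ stable convex sets are needed to cover half of the volume of $\mathcal S^n$.

Now we turn to stable pyramids. Let $\Pi_n$ be the supremum of their volumes. Write $z_j=e^{\mathrm i\theta_j}$ and define
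\[
v^j(z)=1+2\sum_{l=1}^n\Big(1-\frac l{n+1}\Big)\cos(l\theta_j)\,z^l,\qquad
\mathcal P_n=\mathrm{conv}\{v^0,\dots,v^n\}.
\]

\begin{theorem}\label{t4}
Let $n\ge2$ and $r=\lceil n/2\rceil$. The pyramid $\mathcal P_n$ is stable, and
\[
\frac{D_n}{(n+1)^n}=\vol\mathcal P_n\le\Pi_n\le\frac{D_rD_{n-r}}{2^r\,n!}.
\]
Consequently,
\[
\frac1{\sqrt{\pi e}}\le\liminf_{n\to\infty}\Big(\frac{\Pi_n}{V_n}\Big)^{1/n}
\le\limsup_{n\to\infty}\Big(\frac{\Pi_n}{V_n}\Big)^{1/n}\le\sqrt{\frac e{4\pi}} .
\]
\end{theorem}

\begin{proof}
\emph{The pyramid $\mathcal P_n$.} The function $\re v^j(e^{\mathrm i\theta})$ is the mean of the values of the Fej\'er kernel at $\theta-\theta_j$ and $\theta+\theta_j$, so it is non-negative. Thus $\re f\ge0$ on the circle for all $f\in\mathcal P_n$. If $f$ is an interior point, the same holds for $f+\eta(f-1)$ with a small $\eta>0$, and so $f\in\mathcal R_n$. Since $2\cos l\theta_j$ is a monic polynomial of degree $l$ evaluated at $\xi_j$,
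\[
\vol\mathcal P_n=\frac{D_n}{n!}\prod_{l=1}^n\Big(1-\frac l{n+1}\Big)=\frac{D_n}{(n+1)^n}.
\]

\emph{The upper bound.} For $f\in\mathcal A^n$ take the classical symmetric and antisymmetric parts $f^\pm=f\pm z^{n+1}\tilde f$. They have the form
\[
\begin{array}{lll}
f^+=(1+z)z^rF^+(x),& f^-=(1-z)z^rF^-(x)&\mbox{if } n=2r,\\[2pt]
f^+=z^rF^+(x),& f^-=(1-z^2)z^{r-1}F^-(x)&\mbox{if } n=2r-1,
\end{array}
\]
with $F^+\in\mathcal M^r$ and $F^-\in\mathcal M^{n-r}$. The coefficients of $F^+$ are obtained from the numbers $f_l+f_{n+1-l}$, $1\le l\le r$, by an affine map with unit triangular matrix. Those of $F^-$ are obtained in the same way from $f_l-f_{n+1-l}$, $1\le l\le n-r$. Hence $f\mapsto(F^+,F^-)$ is an affine bijection which multiplies volumes by $2^r$.

Let $f\in\mathcal S^n$. As in Lemma \ref{l2}, we can write
\[
e^{-\mathrm i(n+1)\theta/2}f(e^{\mathrm i\theta})=|f(e^{\mathrm i\theta})|\,e^{-\mathrm i\psi(\theta)},
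\]
where $\psi$ is continuous, $\psi(0)=0$ and $\psi(\pi)=(n+1)\pi/2$. On the circle $f^+$ vanishes where $\cos\psi=0$, and $f^-$ vanishes where $\sin\psi=0$. For $0<\theta<\pi$ the first happens at least $r$ times and the second at least $n-r$ times. So the roots of $F^+$ are distinct and lie in $(-2,2)$, and the same is true of $F^-$.

Apply Lemma \ref{l3} to the two projections of the interior of a stable pyramid. It shows that the image of the pyramid lies in a product $\Sigma(X^+)\times\Sigma(X^-)$ of pyramids of dimensions $r$ and $n-r$.

The volume of a pyramid is a convex function of each of its vertices. Therefore some largest pyramid in this product has its vertices among the vertices of the product. Describe a point of the product by the $n+2$ barycentric coordinates of the two factors. Then $n+1$ vertices form the incidence matrix of a bipartite graph, and such a matrix is totally unimodular. After one column is deleted, the absolute value of its determinant is $0$ or $1$. This number is $n!$ times the volume of the pyramid, in coordinates in which the factors have volumes $1/r!$ and $1/(n-r)!$. So every pyramid in the product has volume at most
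\[
\frac{r!\,(n-r)!}{n!}\,\vol\Sigma(X^+)\,\vol\Sigma(X^-)\le\frac{D_rD_{n-r}}{n!}.
\]
Division by $2^r$ gives the upper bound.

By (\ref{asy}), the $n$th roots of the lower and upper bounds are asymptotic to $\sqrt{2/n}$ and $e/\sqrt{2n}$. The last statement follows.
\end{proof}

\begin{remark}
Let us compare $\mathcal P_n$ with the pyramids of \cite{DEB} for $n=2r$. Their apex is $\prod_{i=1}^r(s^2+\alpha_is+\alpha_i)$ with distinct $\alpha_i\ge1$. Each other vertex is obtained by replacing one factor by $s^2+\alpha_i$ or $s^2+\alpha_is$.

Apply (\ref{cayley}) and reverse the coefficients. The apex becomes a product of monic quadratics $u_1,\dots,u_r$. The original roots satisfy $\re s\le-1/2$, so the new ones lie in a disc of radius $2/3$. Each $u_i$ and its two replacements lie in the closed stability triangle, which has area $4$. Hence $n!$ times the volume is at most $8^r\prod_{i<l}|\mathrm{Res}(u_i,u_l)|$.

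The product of resultants is the fourth power of the geometric mean of the moduli of the $2^r$ Vandermonde determinants obtained by choosing one root of each $u_i$. By Hadamard's inequality each modulus is at most $r^{r/2}(2/3)^{r(r-1)/2}$. So these pyramids fill at most the fraction $(2/3)^{n^2/2-O(n\log n)}$ of $\mathcal S^n$, whereas $\mathcal P_n$ fills the fraction $(\pi e)^{-n/2+o(n)}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} M. Ait Rami, D. Henrion, A hierarchy of LMI inner approximations of the set of stable polynomials, arXiv:1006.5876.

\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in: \emph{Flavors of Geometry}, Cambridge University Press, 1997, 1--58.

\bibitem{Dedieu} J.-P. Dedieu, Obreschkoff's theorem revisited: what convex sets are contained in the set of hyperbolic polynomials?, \emph{J. Pure Appl. Algebra} 81 (1992), 269--278.

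\bibitem{DEB} V. Dzhafarov, \"O. Esen, T. B\"uy\"ukk\"oro\u{g}lu, Pyramidal polytopes in the stability region, arXiv:1810.09839.

\bibitem{Fam} A. T. Fam, The volume of the coefficient space stability domain of monic polynomials, \emph{Proc. IEEE Int. Symp. Circuits and Systems} (1989), 1780--1783.

\bibitem{FM} A. T. Fam, J. S. Meditch, A canonical parameter space for linear systems design, \emph{IEEE Trans. Automat. Control} 23 (1978), 454--458.

\bibitem{Fejer} L. Fej\'er, Bestimmung derjenigen Abszissen eines Intervalles, f\"ur welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein m\"oglichst kleines Maximum besitzt, \emph{Ann. Scuola Norm. Sup. Pisa} (2) 1 (1932), 263--276.

\bibitem{Fell} H. J. Fell, On the zeros of convex combinations of polynomials, \emph{Pacific J. Math.} 89 (1980), 43--50.

\bibitem{HL} D. Henrion, C. Louembet, Convex inner approximations of nonconvex semialgebraic sets applied to fixed-order controller design, arXiv:1104.2679.

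\bibitem{HPAS} D. Henrion, D. Peaucelle, D. Arzelier, M. \v{S}ebek, Ellipsoidal approximation of the stability domain of a polynomial, \emph{IEEE Trans. Automat. Control} 48 (2003), 2255--2259.

\bibitem{HSK} D. Henrion, M. \v{S}ebek, V. Ku\v{c}era, Positive polynomials and robust stabilization with fixed-order controllers, \emph{IEEE Trans. Automat. Control} 48 (2003), 1178--1186.

\bibitem{Nurges} \"U. Nurges, Robust pole assignment via reflection coefficients of polynomials, \emph{Automatica} 42 (2006), 1223--1230.

\bibitem{NBA} \"U. Nurges, J. Belikov, I. Artemchuk, On stable cones of polynomials via reduced Routh parameters, \emph{Kybernetika} 52 (2016), 461--477.

\bibitem{Schur} I. Schur, \"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten, \emph{Math. Z.} 1 (1918), 377--402.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

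\end{thebibliography}

\end{document}
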